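# Limits of Rao-Blackwellised Gradients in Particle Filters with a Regime Cache

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard way to stabilise the gradient of a particle filter is to average each particle's accumulated score over several possible parents. We determine how much this can achieve when regime switches depend on a deterministic cache of past regimes. We study the interacting multiple model particle filter with $N$ particles and multinomial resampling, on strongly mixing models with $q$ regimes whose cache forgets at geometric rate $\gamma$. We allow all non-negative averaging weights, biased or not, that are chosen online without reference to the test function or to parameter derivatives. Let $d=\log q/\log(1/\gamma)$. In the worst case over models and Lipschitz test functions, the best time-uniform mean squared error for the filter derivative is, up to logarithmic factors, $N^{-1}$ for $d\le2$ and $N^{-(2d+4)/(3d+2)}$ for $d>2$. The rule attaining this rate uses exact posterior probabilities of regime sequences. For $d>2$ the whole class is polynomially worse than fixed-lag truncation. We also show that the estimator of Brady et al., stated there to be consistent, can converge to a value of the wrong sign.

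## 1. Introduction

Learning a state-space model by gradient descent requires the derivative of its filter. The simplest particle estimator sums the score along each ancestral line, and its variance grows with time. Poyiadjis et al. [2] avoid this by averaging over all possible parents of each particle. For Markov models with transition densities bounded above and below, Del Moral et al. [3] prove that this Rao-Blackwellisation has mean squared error $O(1/N)$ uniformly in time. Linear-cost versions are analysed in [4, 5].

Brady et al. [1] bring the idea to regime-switching models with memory. Their differentiable interacting multiple model particle filter (DIMMPF) summarises past regimes in a recurrent cache, which is fitted with forget gates to promote stability. The cache evolves deterministically, so the results above do not apply. If it is an injective function of the past, all possible parents of a particle have the same regime history, and exact averaging cannot remove the degeneracy.

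One may still average over parents whose caches are slightly wrong, and accept a bias. Since the cache forgets geometrically, one might expect to lose only a logarithm. In this paper we show that this is true exactly when the cache has dimension at most two.

Our contributions are the following. They concern strongly mixing models and multinomial resampling.

- We prove a lower bound for every online, non-negative averaging rule that does not inspect the test function or the parameter derivatives. Its worst-case time-uniform error is at least of order $N^{-(2d+4)/(3d+2)}/\log^2N$ when $d>2$.
- For rules that agree with the DIMMPF on average, we obtain the same bound for the gradient of the filtering mean alone, in the worst case over time-dependent models.
- We construct an idealised rule that attains the exponent on the whole model class, and attains $N^{-1}$ for $d\le2$, in both cases up to logarithms.
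- We give a counterexample to Theorem 3 of [1], using the Pólya-urn switching dynamic of that paper with two regimes.

Section 2 states the problem, and Section 3 describes the estimators and earlier work. Section 4 contains the bounds, Section 5 gives examples, and Section 6 concludes. The longer proofs are in the appendices.

## 2. Problem Statement

We use the model of [1], whose components may depend on time. The regime $k_t\in\{1,\dots,q\}$, $q\ge2$, has law $K^\theta_t(\cdot\mid r_{t-1})$, and the cache is $r_t=R^\theta(k_t,r_{t-1})$. The state $x_t\in[0,1]$ has density $M^\theta_t(\cdot\mid x_{t-1},k_t)$, and the observation has density $G^\theta_t(y_t\mid x_t,k_t)$. The parameter is scalar and derivatives are taken at $\theta=0$. We regard the observations as a fixed part of the model.

The cache is a function of the *history* $k_{0:t}$, so we take $z_t=(x_t,k_{0:t})$ as the latent state, with $z_{-1}=\emptyset$. Write $\xi_t=(x_t,k_t)$ and $z_t=z_{t-1}\xi_t$. Define

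$$A_t(z_{t-1},\xi_t)=K_t(k_t\mid r_{t-1})M_t(x_t\mid x_{t-1},k_t),\qquad Q_t=A_tG_t,\qquad \sigma_t=\partial_\theta\log Q_t .$$

Fix $\gamma\in(0,1)$. For distinct states $z,z'$ at the same time, let $\Delta(z,z')=1$ if their $x$-components differ. Otherwise let $\Delta(z,z')=\gamma^j$, where the histories share exactly their last $j$ entries. Then

$$\Delta\le1,\qquad \Delta(z\xi,z'\xi)\le\gamma\,\Delta(z,z'). \tag{1}$$

Lipschitz constants refer to $\Delta$. Fix $0<\kappa\le1/(2q)$. Our model class is defined by two conditions.

**(A1)** At $\theta=0$, the functions $K_t,M_t,G_t$ take values in $[\kappa,1/\kappa]$. Near $\theta=0$, $Q_t$ is differentiable in $\theta$ and $|\sigma_t|\le1/\kappa$.

**(A2)** At $\theta=0$, the functions $\log A_t(\cdot,\xi)$ and $\sigma_t(\cdot,\xi)$ are $(1/\kappa)$-Lipschitz for every $\xi$.

A *test function* is a $1$-Lipschitz function $\psi$ of $z_t$ that does not depend on $\theta$. Every measurable function of $x_t$ with values in an interval of length one qualifies. The target is the filter derivative

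$$D_t(\psi)=\partial_\theta\,\mathbb E^\theta[\psi(z_t)\mid y_{0:t}]=\operatorname{Cov}\Big(\psi(z_t),\sum_{s\le t}\sigma_s\ \Big|\ y_{0:t}\Big).$$

For an estimator $\hat D_t$, let $\mathcal R_t$ be the supremum of $\mathbb E(\hat D_t(\psi)-D_t(\psi))^2$ over models and test functions. Let $\mathcal R^x_t$ be the supremum over models for the filtering mean alone, $\psi(z_t)=x_t$.

**Problem analysis**

Condition (A1) is the usual strong mixing assumption. Condition (A2) says that a regime $j$ steps in the past has influence $O(\gamma^j)$. The $q^L$ words of length $L$ divide the histories into cells of diameter $\gamma^L$, so we call $d$ below the *cache dimension*:

$$d=\frac{\log q}{\log(1/\gamma)},\qquad \alpha=\max\Big\{0,\frac{d-2}{3d+2}\Big\}<\frac13 .$$

Throughout, $L$ is the least integer with $q^L\ge N^{1+\alpha}$. Since $\gamma^L=q^{-L/d}$,

$$Nq^{-L}\le N^{-\alpha},\qquad N^{-\alpha}\gamma^L\le N^{(\alpha-1)/2}. \tag{2}$$

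For $d\ge2$, the two sides of the second inequality agree up to a constant factor.

## 3. Background

### 3.1. The interacting multiple model particle filter

The forward pass is the filter of Blom and Bloem [6], in the form of [1, Algorithm 2]. The particle count $N$ is a multiple of $q$. Particle $n$ has a fixed regime $k^n$, with $N/q$ particles per regime. At time $-1$ all particles equal $\emptyset$ and have weight $1/N$. At time $t$, independently for each $n$:

1. Draw the ancestor $a_t^n=m$ with probability proportional to $\bar w^m_{t-1}K_t(k^n\mid r^m_{t-1})$.
2. Draw $x^n_t\sim M_t(\cdot\mid x_{t-1}^{a^n_t},k^n)$, and put $\xi_t^n=(x_t^n,k^n)$ and $z^n_t=z^{a_t^n}_{t-1}\xi^n_t$.
3. Put $w^n_t=G_t(y_t\mid\xi^n_t)\sum_m\bar w^m_{t-1}K_t(k^n\mid r^m_{t-1})$.

The normalised weights are $\bar w^n_t$. The *word* $\omega^n_t$ consists of the last $L$ regimes in the history of particle $n$.

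### 3.2. Gradient estimation by backward kernels

Given stochastic $N\times N$ matrices $B_t$, set $S^n_{-1}=0$ and

$$S^n_t=\sum_mB_t(n,m)\big[S^m_{t-1}+\sigma_t(z^m_{t-1},\xi^n_t)\big],\qquad \hat D_t(\psi)=\operatorname{Cov}_{\bar w_t}\big(\psi(z^n_t),S^n_t\big). \tag{3}$$

Automatic differentiation returns (3) when $\partial_\theta\log w_t^n=S^n_t$ up to a term common to all particles [7]. The matrix formulation is that of Dau and Chopin [5], but we impose no validity condition on $B_t$.

**Definition.** A *backward rule* chooses $B_t$ using any of the following: the particles and ancestors up to time $t$; the observations $y_{0:t}$; the functions $K_s,M_s,G_s$ at $\theta=0$, for $s\le t$; and independent random numbers. Its computational cost is unrestricted.

Let $\mathcal F_t$ be generated by the particle system and the rule up to time $t$. The *genealogical rule* puts all the mass of row $n$ on $a^n_t$. When $M$ does not depend on $\theta$, differentiating the weights in [1, Section 4.2] gives (3) with

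$$B^{\mathrm D}_t(n,m)\propto\bar w^m_{t-1}A_t(z^m_{t-1},\xi^n_t). \tag{4}$$

We call a rule *calibrated* if $\mathbb E[B_t\mid\mathcal F_{t-1},\xi^{1:N}_t]=B^{\mathrm D}_t$. The DIMMPF and the genealogical rule are calibrated. So are the sampled versions of (4) obtained as in [4], and Metropolis moves that start at the ancestor and preserve (4) [5, 8].

Biased alternatives have been studied individually. Nemeth et al. [9] shrink the scores towards their mean, and Tan et al. [10] analyse a related discounting. Olsson et al. [11] bound the error of fixed-lag smoothing. For non-Markovian models, Lindsten et al. [12] truncate the offline backward weights and bound the error of one backward step.

The closest lower bound that we know is in [3]. It shows that the asymptotic variance of the genealogical estimator grows linearly in an example with independent states. We use an example of the same kind, but must treat all rules at once.

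## 4. The Limits of Rao-Blackwellisation

### 4.1. A lower bound for all backward rules

**Theorem 1.** *There are $c>0$ and $N_0$, depending only on $(q,\gamma)$, such that for every $N\ge N_0$, every backward rule and every $T\ge0$,*

$$\frac1{T+1}\sum_{t=0}^T\mathcal R_t\ \ge\ \frac cN\max\Big\{1,\ \frac{\min\{T+1,N^\alpha\}}{\log^2N}\Big\}. \tag{5}$$

*Proof.* See Appendix A. ∎

The exponent has a simple interpretation. A particle finds an unrelated partner with the same word with probability about $\eta=Nq^{-L}$. Averaging with such partners keeps the variance near $1/(N\eta)$ and creates a bias near $\eta\gamma^L$. For $d>2$, the variance and squared bias balance at $\eta=N^{-\alpha}$. The proof must also exclude rules that do better by passing scores through intermediate particles.

A test function of the cache matters because the next switching probability is such a function. The following corollary makes this precise.

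**Corollary 1.** *For every calibrated rule, the lower bound (5) holds with $\mathcal R_t$ replaced by $\mathcal R^x_{t+1}$ and a smaller $c$.*

*Proof.* See Appendix A. ∎

### 4.2. A rule that attains the bound

Let $\ell=\lceil C_0\log N\rceil$, with $C_0=C_0(q,\gamma,\kappa)$ large enough, and let $\eta=N^{-\alpha}\ell^{-5}$. Use the genealogical rule except at the *refresh times* $t=\lceil N^\alpha\rceil+j\ell$, $j\ge1$.

At a refresh time put $s=t-\ell$, and let $i(a)$ be the time-$s$ ancestor of particle $a$ at time $t-1$. Define

$$p(\omega)=\mathbb P(k_{t-L:t-1}=\omega\mid y_{0:t-1}),\qquad \phi(a,m)=\frac{\mathbf 1\{\omega^a_{t-1}=\omega^m_{t-1},\ i(a)\ne i(m)\}}{p(\omega^a_{t-1})+q^{-L}} .$$

If $\eta\sum_m\bar w^m_{t-1}\phi(a,m)\le\kappa^2/2$ for every $a$, set

$$b(a,\xi;m)=\frac{\eta\,\bar w^m_{t-1}\,\phi(a,m)}{A_t(z^a_{t-1},\xi)} . \tag{6}$$

Otherwise set $b=0$. In both cases $\sum_mb(a,\xi;m)\le1/2$. Row $n$ of $B_t$ gives mass $b(a^n_t,\xi^n_t;m)$ to each $m\ne a^n_t$, and the remainder to $a^n_t$.

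Given $\mathcal F_{t-1}$ and $\xi^{1:N}_t$, the ancestor has law (4). As $\phi$ is symmetric, the move (6) is reversible for that law. The rule is therefore calibrated.

**Theorem 2.** *Under (A1) and (A2), there are $C$ and $N_0$, depending only on $(q,\gamma,\kappa)$, such that for $N\ge N_0$ and all $t\ge0$ this rule satisfies*

$$\mathcal R_t\le\frac CN\min\{t+1,\ N^\alpha\log^6N\}.$$

*Proof.* See Appendix B. ∎

Together the theorems give

$$\inf_{\text{rules}}\ \sup_t\mathcal R_t=\begin{cases}N^{-1+o(1)},&d\le2,\\[2pt] N^{-\frac{2d+4}{3d+2}+o(1)},&d>2.\end{cases}$$

The same holds for $\mathcal R^x_t$ among calibrated rules. The exponent tends to $2/3$ as $d\to\infty$.

Our rule is genealogical up to time $N^\alpha$. Over such horizons, therefore, no backward rule improves on the time-averaged risk of the genealogical rule by more than a factor $O(\log^2N)$.

The obstruction belongs to the recursion (3). The next bound, which is of the kind expected from [11], shows that it can be avoided.

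**Corollary 2.** *Under (A1) and (A2), the fixed-lag estimator that sums only the last $\ell$ score increments along each ancestral line has $\sup_t\mathcal R_t\le C(\log N)/N$ for $N\ge N_0$.*

*Proof.* See Appendix B. ∎

This estimator is not a backward rule, because its truncation point moves with the time of evaluation.

### 4.3. Scope and practical considerations

In the models used for Theorem 1, only $G$ depends on $\theta$. Reparameterising $M$ therefore changes nothing. Nor does it matter whether the increment in (3) is averaged or taken along the ancestor. In particular the bound covers the shrinkage of [9], whose rows mix the ancestor with $\bar w_{t-1}$.

Theorem 1 does not cover signed matrices, rules that look ahead, rules that inspect the scores or the test function, or other forward passes such as systematic resampling. The rule in Theorem 2 uses the exact probabilities $p(\omega)$. Its purpose is to establish sharpness, and in practice Corollary 2 points to truncation instead.

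## 5. Examples

### 5.1. Pólya-urn switching

Theorem 3 of [1] asserts that the DIMMPF gradient is consistent when the proposal dominates the target and the weights, the test function and their gradients are bounded. The following model satisfies these hypotheses on times $0,\dots,4$.

Take regimes $k=\pm1$, observations $y=\pm1$ and

$$K_t(k\mid k_{0:t-1})=\frac{1+\#\{s<t:k_s=k\}}{2+t},\qquad M(x\mid x',k)=1+k\big(x-\tfrac12\big),\qquad G^\theta(y\mid x,k)=\frac{1+\theta yk}2 .$$

**Proposition 1.** *For $y_{0:4}=(1,1,1,1,-1)$, the derivative of $\mathbb E^\theta[x_4\mid y_{0:4}]$ at $\theta=0$ is $1/36$. The DIMMPF estimate converges in probability to $-41/972$.*

*Proof.* At $\theta=0$ the posterior equals the prior, and $\sigma_t=y_tk_t$. The regimes are exchangeable with $\mathbb E[k_s\mid k_t]=k_t/3$ for $s\ne t$. Also $\mathbb E[x_t\mid k_{0:t}]=1/2+k_t/12$. Hence the derivative is $(4/3-1)/12=1/36$.

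Row $n$ of (4) depends on $n$ only through $k^n$, so $S^n_t=u_tk^n+\text{const}$. Here $u_0=y_0$ and $u_t=y_t+\varrho_tu_{t-1}$, where $2\varrho_t$ is the difference between the means of $k^m$ under the rows for regimes $+1$ and $-1$.

Weighted particle averages converge at each fixed time (Lemma B.2). Thus $\varrho_t\to1/3$, and $u_4\to-1+\sum_{j=1}^43^{-j}=-41/81$. The estimate is $u_4\operatorname{Cov}_{\bar w_4}(x,k)$, which converges to $-41/972$. ∎

The proof in [1] uses the transition law of the full latent state. That law contains a point mass for the cache, which the weights omit.

Restoring the point mass does not give stability when the cache is injective. Each row is then supported on the true history, and Eq. (A.4) below gives $\mathcal R_t\ge\min\{t+1,N/64\}/(64N)$.

### 5.2. The gated cache

In the architecture of [1, Section 4.1], take $\Theta_1=0$, take $\Theta_2$ with equal entries, and let $\Theta_3$ be a positive multiple of the identity. This gives

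$$r_t=\gamma r_{t-1}+c_rk'_t,$$

where $k_t'$ is the one-hot encoding, $c_r>0$, and $\gamma$ can be any number in $(0,1/2)$. If two histories share exactly their last $j$ entries, then

$$c_r\gamma^j\,\frac{1-2\gamma}{1-\gamma}\ \le\ \|r-r'\|_\infty\ \le\ \frac{c_r\gamma^j}{1-\gamma}.$$

Up to constants, our Lipschitz condition on histories is therefore the ordinary Lipschitz condition on the cache, and $d$ is the similarity dimension of its attractor. With the eight regimes used in [1], the threshold $d=2$ is crossed at $\gamma=8^{-1/2}\approx0.354$. Our bounds are asymptotic and do not contradict the experiments reported there.

## 6. Conclusions

We have determined, up to logarithms, the best worst-case accuracy of online non-negative Rao-Blackwellisation for a multinomial filter with a geometrically forgetting cache. The Monte Carlo exponent survives up to cache dimension two. Above that dimension every backward rule is polynomially worse than truncation, although backward rules attain the Monte Carlo rate for strongly mixing Markov models.

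Our upper and lower time-uniform bounds differ by a factor $\log^8N$ when $d>2$. Closing this gap, and finding the rate under systematic resampling, remain open.

## Appendix A. Proof of Theorem 1

Take $K\equiv1/q$, $M\equiv1$, and all observations equal to $1$. Let

$$G^\theta_t(y\mid x,k)=1+\theta y\,\epsilon_t(k),\qquad y=\pm1,$$

be a density with respect to the uniform law, where the $\epsilon_t(k)$ are signs. These models satisfy (A1) and (A2).

At $\theta=0$ the weights are equal, and the ancestors and the $x^n_t$ are independent and uniform. The joint law of the particles and the matrices does not depend on $\epsilon$. We bound suprema below by averaging over independent uniform signs. Write $\langle\cdot\rangle$ for the average over particles.

The *backward chain* from $(t,n)$ moves through the particle indices according to $B_t,B_{t-1},\dots$. Given the particles and matrices, let $\mu^n_{s,t}\in\mathbb R^q$ be the law of the regime that it reads at time $s$. Let $o^n_{s,t}$ be the one-hot encoding of the true regime at time $s$ in the history of $(t,n)$. Then $S^n_t=\sum_{s\le t}\epsilon_s\cdot\mu^n_{s,t}$. Define the misreading probability

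$$e_{s,t}=1-\mathbb E\langle o_{s,t}\cdot\mu_{s,t}\rangle .$$

**Step 1: two consequences of small risk.** Let $\psi_i(x)=\pm\frac12$ according to the $i$th binary digit of $x$. Then $D_t(\psi_i)=0$. By the law of large numbers,

$$I^{-1}\sum_{i\le I}\psi_i(x^n_t)\psi_i(x^m_t)\to\tfrac14\mathbf 1\{n=m\}\quad\text{a.s.}$$

Bounded convergence and averaging over the signs give

$$4N\mathcal R_t\ \ge\ \mathbb E\big\langle(S_t-\langle S_t\rangle)^2\big\rangle=\sum_{s\le t}\mathbb E\big\langle|\mu_{s,t}-\langle\mu_{s,t}\rangle|^2\big\rangle. \tag{A.1}$$

Put $\Sigma_{s,t}=\langle o_{s,t}\cdot\mu_{s,t}\rangle-\langle o_{s,t}\rangle\cdot\langle\mu_{s,t}\rangle$. As $t$ increases, $\langle o_{s,t}\rangle$ is a martingale that starts at the uniform vector. Its increments have mean square at most $1/N$. Therefore

$$\big|\mathbb E\Sigma_{s,t}-(1-1/q-e_{s,t})\big|\le\sqrt{(t-s)/N}. \tag{A.2}$$

Next use the test function $\psi=\gamma^j\mathbf 1\{k_s=k\}$, where $s=t-j$. The error is linear in the signs. The coefficient of $\epsilon_s(k)$ is $\gamma^j$ times the difference between the empirical covariance of $o_{s,t}(k)$ and $\mu_{s,t}(k)$, and the constant $q^{-1}(1-q^{-1})$. This coefficient has mean square at most $\mathcal R_t$. Summing over $k$ and using (A.2),

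$$e_{t-j,t}\le q\gamma^{-j}\sqrt{\mathcal R_t}+\sqrt{j/N}. \tag{A.3}$$

By Cauchy–Schwarz, $\Sigma_{s,t}^2\le\langle|\mu_{s,t}-\langle\mu_{s,t}\rangle|^2\rangle$. If $e_{s,t}\le1/8$ and $t-s\le N/64$, then (A.2) gives $\mathbb E\Sigma_{s,t}\ge1/4$. Hence, by (A.1),

$$64N\mathcal R_t\ \ge\ \#\{s\in[0,t]:\ t-s\le N/64,\ e_{s,t}\le1/8\}. \tag{A.4}$$

Since $e_{t,t}=0$, we already have $\mathcal R_t\ge1/(64N)$.

**Step 2: words are rarely shared.** Let $u\ge L$. Call a particle at time $u$ *ambiguous* if another particle has the same word but a different history.

The two particles must then have distinct ancestors in a common regime at each of the preceding $L-1$ times. Each such step has conditional probability at most $1/q$, and there are fewer than $N/q$ candidates. So a given particle is ambiguous with probability at most $Nq^{-L}$.

Let $\Lambda_u$ be the largest number of particles with a common word, and put $\Lambda=6\log N$. Fix a word, and let $X_j$ count the particles at time $u-L+j$ whose last $j$ regimes are its first $j$ letters. Then $X_1=N/q$, and $X_{j+1}$ is conditionally $\mathrm{Bin}(N/q,X_j/N)$.

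Set $\vartheta_0=1/2$ and $\vartheta_{i+1}=(e^{\vartheta_i}-1)/q$. The inequality $e^\vartheta-1\le\vartheta/(1-\vartheta/2)$ gives $\vartheta_i\le1/(q^i+1)$ by induction. Consequently $\mathbb Ee^{X_L/2}\le\exp(\vartheta_{L-1}N/q)\le e$. For large $N$,

$$\mathbb P(\Lambda_u>\Lambda)\le q^Le^{1-\Lambda/2}\le1/N .$$

**Step 3: the backward chain rarely leaves its history.** Let $J^n_u$ be the mass that row $n$ of $B_u$ gives to particles whose history differs from that of $a^n_u$. Let $\bar J^n_u$ be the maximum of $J^{n'}_u$ over particles $n'$ with the same history as $n$. Put $\lambda_u=\mathbb E\langle\bar J_u\rangle$.

A chain from $(t,n)$ that misreads time $s$ must, at some step $u\to u-1$, leave the prefixes of its true history for the first time. Given the particles and matrices, this has probability at most $\bar J_u$ evaluated at the time-$u$ ancestor of $n$. For uniform $n$, that ancestor is uniform and independent of $\mathcal F_u$. Thus

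$$e_{s,t}\le\sum_{u=s+1}^t\lambda_u . \tag{A.5}$$

To bound $\lambda_u$ for $u>L$, let $\nu^m$ be the law of the word that the chain from $(u-1,m)$ reads at times $u-L,\dots,u-1$. Abbreviate $a=a^n_u$ and $\omega^m=\omega^m_{u-1}$. If $a$ is not ambiguous, a different history implies a different word. Hence

$$J^n_u\le\mathbf 1\{a\text{ ambiguous}\}+\sum_mB_u(n,m)\big(1-\nu^m(\omega^a)\big)+\sum_{m:\,\omega^m\ne\omega^a}\nu^m(\omega^a). \tag{A.6}$$

The second term is the probability that the chain from $(u,n)$ misreads one of the times $u-L,\dots,u-1$.

For the third term, at most $q\Lambda_u$ particles at time $u$ have a parent with any given word. Its sum over $n$ is therefore at most $q\Lambda_u\sum_m(1-\nu^m(\omega^m))$. In other words, a particle that misreads its own word can serve only a few others.

On $\{\Lambda_u\le\Lambda\}$ we have $\langle\bar J_u\rangle\le\Lambda\langle J_u\rangle$, and $\bar J_u\le1$ always. With $\bar e_u=\sum_{j=1}^Le_{u-j,u}$, we obtain

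$$\lambda_u\le N^{-1}+\Lambda\big(Nq^{-L}+\bar e_u+q\Lambda\,\bar e_{u-1}\big). \tag{A.7}$$

**Step 4: conclusion.** Let $\bar{\mathcal R}$ be the left side of (5). If $\alpha=0$ or $T<4L$, the bound $1/(64N)$ suffices. If $\bar{\mathcal R}\ge N^{\alpha-1}$ there is nothing to prove.

Otherwise $\gamma^{-L}\sqrt{\bar{\mathcal R}}\le CN^{-\alpha}$, by the case of equality in (2). Equations (A.3) and (A.7), with Jensen's inequality, give

$$\frac1{T+1}\sum_{u=L+1}^T\lambda_u\le C_1N^{-\alpha}\log^2N .$$

Let $\tau=\lfloor\min\{T/4,\ N^\alpha/(32C_1\log^2N)\}\rfloor$. For $t\in[T/2,T]$, consider the windows $\sum_{u=t-\tau+1}^t\lambda_u$. There are at least $(T+1)/2$ of them, and their total is at most $(T+1)/32$. So at least $(T+1)/4$ of them are at most $1/8$.

For each such $t$, (A.5) and (A.4) give $\mathcal R_t\ge(\tau+1)/(64N)$. Hence $\bar{\mathcal R}\ge(\tau+1)/(256N)$. ∎

**Proof of Corollary 1.** The proof above uses only two families of test functions. Fix one of these functions $\psi$ and a time $t$. Alter the model at time $t+1$ only, which leaves $B_{0:t}$ unchanged. Put $G_{t+1}\equiv1$ and make one of the following choices.

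- If $\psi=\gamma^j\mathbf 1\{k_{t-j}=k\}$, give regimes $1$ and $2$ the probabilities $(1\pm\psi/2)/q$, and put $M_{t+1}(x'\mid x,1)=\frac12+x'$. Set $c_1=1/(24q)$.
- If $\psi=\psi_i$, put $M_{t+1}(x'\mid x,k)=1+\psi_i(x)(2x'-1)$. Set $c_1=1/6$.

Both models are in the class. In both, $\mathbb E[x_{t+1}\mid z_t]=\text{const}+c_1\psi(z_t)$, so $D_{t+1}(x)=c_1D_t(\psi)$. The weights $\bar w_{t+1}$ are $\mathcal F_t$-measurable. By calibration,

$$\mathbb E[S^n_{t+1}\mid\mathcal F_t,\xi^{1:N}_{t+1}]=\mathsf s(\xi^n_{t+1}),\qquad \mathsf s(\xi)=\frac{\langle A_{t+1}(z_t,\xi)S_t\rangle}{\langle A_{t+1}(z_t,\xi)\rangle}.$$

Under the density $\langle A_{t+1}(z_t,\xi)\rangle$, the covariance of $x$ and $\mathsf s$ equals $c_1\hat D_t(\psi)$.

In the first case $\mathsf s$ depends only on the regime, so $\mathbb E[\hat D_{t+1}(x)\mid\mathcal F_t]=c_1\hat D_t(\psi)$. In the second case $\mathsf s$ depends only on $x$, and the $x^n_{t+1}$ are conditionally i.i.d. The conditional mean is then $(1-1/N)c_1\hat D_t(\psi)$, while $D_t(\psi)=0$.

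By Jensen's inequality, every mean squared error used in Step 1 is at most $(24q)^2\mathcal R^x_{t+1}$. The rest of the proof is unchanged. ∎

## Appendix B. Proof of Theorem 2

Fix a model, an evaluation time $T$ and a test function. Constants depend only on $(q,\gamma,\kappa)$, and $N$ is large. The symbol $\asymp$ denotes equality up to such constants. We follow the standard method of weighting by the future likelihood and telescoping local errors [13]. The additional work is the analysis of a refresh.

### B.1. The posterior chain

Let $d\xi$ be Lebesgue measure times counting measure. Put $\beta_T=1$ and $\beta_{t-1}(z)=\int Q_t(z,\xi)\beta_t(z\xi)\,d\xi$. Given $y_{0:T}$, the chain $z_t$ draws $\xi_t$ from the density

$$P_t(z,\xi)=Q_t(z,\xi)\beta_t(z\xi)/\beta_{t-1}(z).$$

Write $P_{s,t}$ for its transition operator from time $s$ to time $t$.

**Lemma B.1.** *The function $\log\beta_s$, and the log-density of $\xi_{s+1:t}$ given $z_s$, are $C$-Lipschitz in $z_s$. There is $\rho<1$ with $\operatorname{Lip}(P_{s,t}F)\le C\rho^{t-s}\operatorname{Lip}F$.*

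*Proof.* The argument is that of Doeblin and Fortet [14]. By (1) and (A2), $\sum_{u=s+1}^t\log Q_u$ is Lipschitz in $z_s$ with constant $1/(\kappa(1-\gamma))$. This gives the first two claims.

Chains started at $z$ and $z'$ can therefore be coupled to use identical innovations with probability at least $e^{-C\Delta(z,z')}$. With $j=t-s$,

$$\operatorname{Lip}(P_{s,t}F)\le\gamma^j\operatorname{Lip}F+C\operatorname{osc}F,\qquad \operatorname{osc}(P_{s,t}F)\le\gamma^j\operatorname{Lip}F+(1-e^{-C})\operatorname{osc}F .$$

For $\varepsilon=e^{-C}/(2C)$ and a large fixed $j$, the seminorm $\operatorname{osc}+\varepsilon\operatorname{Lip}$ contracts strictly. It is equivalent to $\operatorname{Lip}$. ∎

Choose $C_0$ so that $\rho^{\ell-L-1}\le1/N$. Conditionally on $y_{0:T}$ and $z_t=z$, let $f_t(z)$ be the mean of $\psi(z_T)$, let $g_t(z)$ be the mean of $\sum_{u=t+1}^T\sigma_u$, and let $\Sigma_t(z)$ be the covariance of these two variables. Put

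$$\zeta_t(z,\xi)=\sigma_t(z,\xi)+g_t(z\xi)-g_{t-1}(z),\qquad \varsigma_t(z)=\int P_t(z,\xi)\big(f_t(z\xi)-f_{t-1}(z)\big)\zeta_t(z,\xi)\,d\xi .$$

Then $\zeta_t(z,\cdot)$ has mean zero under $P_t(z,\cdot)$. The law of total covariance gives $\Sigma_{t-1}=\varsigma_t+P_{t-1,t}\Sigma_t$. Lemma B.1 yields, in turn,

$$\begin{gathered}\operatorname{Lip}f_t\le C\rho^{T-t},\qquad \operatorname{Lip}g_t\le C,\qquad |\zeta_t|+\operatorname{Lip}\zeta_t(\cdot,\xi)\le C,\\ \operatorname{Lip}\varsigma_t\le C\rho^{T-t},\qquad \operatorname{Lip}\Sigma_t\le C(T-t)\rho^{T-t}.\end{gathered} \tag{B.1}$$

### B.2. One sampling step

Define

$$\tilde v^n_t=\frac qN\,\frac{w^n_t\beta_t(z^n_t)}{\sum_m\bar w^m_{t-1}\beta_{t-1}(z^m_{t-1})},\qquad U_t=\sum_n\tilde v^n_t,\qquad v^n_t=\frac{\tilde v^n_t}{U_t}.$$

Then $v^n_t\propto\bar w^n_t\beta_t(z^n_t)$. The weights $\bar w^n_t,\tilde v^n_t,v^n_t$ are all $\asymp1/N$, and $U_t\asymp1$.

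Let $\Pi_t$ be the law $v^a_{t-1}P_t(z^a_{t-1},\xi)\,d\xi$ on pairs $(a,\xi)$. For an $\mathcal F_{t-1}$-measurable function $F(a,\xi)$, write $v_t(F)=\sum_nv^n_tF(a^n_t,\xi^n_t)$. Write $\mathbb E_t$ for conditional expectation given $\mathcal F_t$. The sampling scheme gives

$$\mathbb E_{t-1}\sum_n\tilde v^n_tF(a^n_t,\xi^n_t)=\Pi_t(F), \tag{B.2}$$

and the summands are conditionally independent.

**Lemma B.2.** *We have $\mathbb E_{t-1}(v_t(F)-\Pi_t(F))^2\le C\operatorname{Var}_{\Pi_t}(F)/N$. If $F\ge0$, then $\mathbb E_{t-1}v_t(F)\le(1+CN^{-1/2})\Pi_t(F)$.*

*Proof.* For the first claim, centre $F$ under $\Pi_t$. Then use independence, $U_t\ge c$, $\tilde v^n_t\le C/N$ and (B.2) for $F^2$.

For the second, condition also on $(a^n_t,\xi^n_t)$. The conditional mean of $|U_t-1|$ is $O(N^{-1/2})$, so that of $1/U_t$ is at most $1+CN^{-1/2}$. Multiply by $\tilde v^n_tF$ and sum over $n$. ∎

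### B.3. Pairs with a common word

Fix a refresh time $t$ and put $s=t-\ell$. The indices $a,m$ refer to time $t-1$.

**Lemma B.3.** *There is an event $\Omega\in\mathcal F_{t-1}$ with $\mathbb P(\Omega^c\mid\mathcal F_s)\le e^{-\ell^2/2}$ on which (6) is used, and for which*

$$\Gamma(H)=\mathbf 1_\Omega\sum_{a,m}\bar w^a\bar w^m\phi(a,m)H(a,m)$$

*has the following properties.*

*(i) For $i\ne j$, $\ \mathbb E_s\Gamma(\mathbf 1\{i(a)=i,\ i(m)=j\})\asymp N^{-2}$.*

*(ii) $\mathbb E_s\Gamma(1)^2\le C$.*

*(iii) Let $F$ be deterministic, with $1\le F\le C$ and $\operatorname{Lip}F\le C$. Let $Y^1,\dots,Y^N$ be $\mathcal F_s$-measurable. Then*

$$\mathbb E_s\Big[\Gamma\big(F(z^a)(Y^{i(m)}-Y^{i(a)})\big)^2\Big]\le\frac{C\ell^4}{N\eta}\cdot\frac1N\sum_i(Y^i)^2 .$$

*Proof.* In this proof only, take the horizon to be $t-1$, so that $v_{t-1}=\bar w_{t-1}$. Put $Z=\prod_{u=s+1}^{t-1}U_u$, and let $\mathbf 1_\omega$ be the indicator that a state at time $t-1$ has word $\omega$.

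*Mixing.* By Lemma B.1, $\varphi=P_{t-1-L,t-1}(F\mathbf 1_\omega)$ has a $C$-Lipschitz logarithm. So $\operatorname{Lip}\varphi\le C\inf\varphi$. A second application of the lemma gives, uniformly in $z$ and $\omega$,

$$P_{s,t-1}(F\mathbf 1_\omega)(z)=(1+O(1/N))\,\mathbb E[F\mathbf 1_\omega\mid y_{0:t-1}]. \tag{B.3}$$

*The event $\Omega$.* For $s\le u\le t-1$, let $\mathsf m_u$ be either $v_u(P_{u,t-1}\mathbf 1_\omega)$ for a word $\omega$, or the $v_u$-mass of the descendants of one time-$s$ particle.

By (B.2), $U_u\mathsf m_u$ is a sum of conditionally independent terms in $[0,C/N]$, with total mean $\mathsf m_{u-1}$. By Bernstein's inequality, each of the bounds

$$U_u\mathsf m_u\le(1+1/\ell)\mathsf m_{u-1}+C\ell^3/N,\qquad |U_u-1|\le1/(4\ell)$$

fails with conditional probability at most $e^{-\ell^2}$. Let $\Omega$ be the event that they all hold. There are at most $\ell(q^L+N+1)$ such bounds, which gives the stated probability.

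On $\Omega$ we have $Z\in[1/2,2]$ and $\mathsf m_{t-1}\le C(\mathsf m_s+\ell^4/N)$. So the descendants of each time-$s$ particle have mass at most $C\ell^4/N$. By (B.3), each word has mass at most $C(p(\omega)+\ell^4/N)$. Hence

$$\max_a\sum_m\bar w^m\phi(a,m)\le C\ell^4N^\alpha=C/(\ell\eta), \tag{B.4}$$

and (6) is used.

*Moments.* Put $W_i(F)=Z\sum_{a:\,i(a)=i}\bar w^aF(z^a)$. For at most four distinct indices $i_l$ and non-negative functions $F_l$,

$$\mathbb E_s\prod_lW_{i_l}(F_l)=(1+O(\ell/N))\prod_lv^{i_l}_s\,P_{s,t-1}F_l(z^{i_l}_s). \tag{B.5}$$

To see this, expand the product and condition on the previous time. Distinct families contain distinct particles, so each term factorises. The mean of each factor depends on the particle index only through its regime. Requiring distinct indices removes a proportion $O(1/N)$ of the tuples with any given regimes. Thus (B.2) applies to each factor, with overall relative error $O(1/N)$. Iterating $\ell-1$ times proves (B.5).

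For $i\ne j$, define

$$\Gamma_{ij}=\mathbf 1_\Omega\sum_\omega\frac{W_i(F\mathbf 1_\omega)W_j(\mathbf 1_\omega)}{p(\omega)+q^{-L}},\qquad \mu_F=\sum_\omega\frac{\mathbb E[F\mathbf 1_\omega\mid y_{0:t-1}]\,p(\omega)}{p(\omega)+q^{-L}} .$$

Then $\Gamma_{ij}=Z^2\,\Gamma(F(z^a)\mathbf 1\{i(a)=i,\ i(m)=j\})$. The denominators sum to $2$, so Cauchy–Schwarz gives $1/2\le\mu_F\le C$. By (B.3) and (B.5), for distinct $i,j,i',j'$,

$$\mathbb E_s\Gamma_{ij}=(1+O(\ell/N))\mu_Fv^i_sv^j_s,\qquad \mathbb E_s\Gamma_{ij}\Gamma_{i'j'}=(1+O(\ell/N))\mu_F^2v^i_sv^j_sv^{i'}_sv^{j'}_s . \tag{B.6}$$

The indicator $\mathbf 1_\Omega$ does not affect these estimates. Without it the variables are at most $C^\ell q^L=N^{O(1)}$, whereas $\Omega^c$ has superpolynomially small probability. Taking $F=1$ proves (i).

Now expand $(\sum_{i\ne j}\Gamma_{ij}H_{ij})^2$ for $\mathcal F_s$-measurable $H_{ij}$. By the bound on family masses and (B.4),

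$$\sum_j(\Gamma_{ij}+\Gamma_{ji})\le\varepsilon:=C\ell^4/(N\eta)\le1 .$$

By Cauchy–Schwarz, the terms whose two index pairs overlap contribute at most $2\varepsilon\sum\Gamma_{ij}H_{ij}^2$. The other terms are evaluated by (B.6).

Taking $F=1$ and $H=1$ proves (ii). For $H_{ij}=Y^j-Y^i$, the leading sum over four distinct indices vanishes on exchanging $i$ and $j$. What remains is $O(\varepsilon+\ell/N)\,N^{-1}\sum_i(Y^i)^2$, which proves (iii). ∎

### B.4. The variance of the scores

Return to horizon $T$. Put $Y^n_t=S^n_t+g_t(z^n_t)$ and $V_t=\operatorname{Var}_{v_t}(Y_t)$. Then $Y^n_t=\mathsf Y_t(a^n_t,\xi^n_t)$, where

$$\mathsf Y_t=X_t+\sum_mb\,\delta,\qquad X_t(a,\xi)=Y^a_{t-1}+\zeta_t(z^a_{t-1},\xi),$$

$$\delta(a,m,\xi)=S^m_{t-1}+\sigma_t(z^m_{t-1},\xi)-S^a_{t-1}-\sigma_t(z^a_{t-1},\xi),$$

and $b=0$ outside refresh times. Since $\zeta_t$ is bounded and conditionally centred,

$$\Pi_t(X_t^2)\le v_{t-1}(Y_{t-1}^2)+C. \tag{B.7}$$

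This remains true after subtracting a common $\mathcal F_{t-1}$-measurable constant from $Y_{t-1}$ and $X_t$.

Let $t\le T$ be a refresh time and $s=t-\ell$. Subtract a constant from all scores so that $v_s(Y_s)=0$. The steps between $s$ and $t$ are genealogical, so

$$X_t(a,\xi)=Y^{i(a)}_s+O(\ell),\qquad \delta=Y^{i(m)}_s-Y^{i(a)}_s+\delta', \tag{B.8}$$

where $\delta'=O(\ell)$ is antisymmetric in $(a,m)$. On $\Omega$, the factor $A_t$ in (6) cancels:

$$\Pi_t(a,d\xi)\,b(a,\xi;m)=\eta\,\Theta\,\bar w^a\bar w^m\phi(a,m)\,\chi(z^a\xi)\,d\xi. \tag{B.9}$$

Here $\chi=G_t\beta_t/\sup\beta_t\asymp1$ is deterministic and $C$-Lipschitz, and $\Theta\asymp1$ is a random scalar.

Because $\sum_mb\le1/2$,

$$\mathsf Y_t^2-X_t^2\le\sum_mb\,(2X_t\delta+\delta^2/2).$$

Integrate using (B.9), and symmetrise in $(a,m)$. Write $X,\chi$ for the values at $a$, and $X',\chi'$ for those at $m$. The integrand becomes

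$$\chi\big[(X-X')\delta+\delta^2/2\big]+\tfrac12(\chi'-\chi)(\delta^2/2-2X'\delta).$$

When $\phi(a,m)>0$ the words agree, so $\chi'-\chi=O(\gamma^L)$ and $X'-X=\delta+O(\gamma^L)$. By (B.8), with $i=i(a)$ and $j=i(m)$, the integrand is at most

$$-c\,(Y^i_s-Y^j_s)^2+C\gamma^L\big((Y^i_s)^2+(Y^j_s)^2\big)+C\ell^2 .$$

Apply Lemma B.3(i), and use $v^i_s\asymp1/N$ and $\gamma^L\to0$. This gives

$$\mathbb E_s\,\Pi_t(\mathsf Y_t^2-X_t^2)\le-c\eta V_s+C\eta\ell^2. \tag{B.10}$$

The event $\Omega^c$ is absorbed in this bound, since $X_t^2+\mathsf Y_t^2\le C(NV_s+\ell^2)$ always.

Combine (B.7), (B.10) and Lemma B.2 over the block. Since $\ell N^{-1/2}=o(\eta)$ and $\eta\ell^2\le1$, both $\mathbb E_sV_t$ and $\mathbb E_s\operatorname{Var}_{\Pi_t}(\mathsf Y_t)$ are at most

$$(1-c\eta)V_s+C\ell .$$

A stretch of $j\le\sqrt N$ genealogical steps turns a variance $V$ into at most $C(V+j)$ in expectation, by (B.7) and Lemma B.2. This covers the initial period and the times within a block. Hence, for all $t\le T$,

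$$\mathbb EV_t+\mathbb E\operatorname{Var}_{\Pi_t}(\mathsf Y_t)\le C\mathcal V,\qquad \mathcal V=\min\{T+1,\ N^\alpha\ell^6\}. \tag{B.11}$$

### B.5. The error of the estimator

Define

$$\mathcal D_t=\operatorname{Cov}_{v_t}(f_t,Y_t)+v_t(\Sigma_t).$$

Then $\mathcal D_{-1}=D_T(\psi)$ and $\mathcal D_T=\hat D_T(\psi)$. By the law of total covariance,

$$\operatorname{Cov}_{\Pi_t}(f_t,X_t)+\Pi_t(\Sigma_t)=\mathcal D_{t-1}.$$

So $\mathcal D_t-\mathcal D_{t-1}$ is the sum of two terms. The first is the sampling error from replacing $\Pi_t$ by $v_t$. The second is the refresh error $\Xi_t=\operatorname{Cov}_{\Pi_t}(f_t,\mathsf Y_t-X_t)$.

For the sampling error, centre $f_t$ and $\mathsf Y_t$ under $\Pi_t$. It then equals

$$(v_t-\Pi_t)(f_t\mathsf Y_t+\Sigma_t)-v_t(f_t)\,v_t(\mathsf Y_t).$$

By Lemma B.2, (B.1) and (B.11), its $L^2$ norm is at most $C(1+T-t)\rho^{T-t}\sqrt{\mathcal V/N}$.

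The term $\Xi_t$ vanishes outside refresh times. At a refresh time, write $f_t-\Pi_tf_t=(f_t-\inf f_t)-(\Pi_tf_t-\inf f_t)$. By (B.9),

$$\mathbf 1_\Omega|\Xi_t|\le C\rho^{T-t}\eta\sum_{l=1}^2\Big|\Gamma\Big(\int F_l(z^a\xi)\,\delta\,d\xi\Big)\Big|,$$

where $F_1=\chi\rho^{t-T}(f_t-\inf f_t)$ and $F_2=\chi$. Both functions are deterministic, non-negative, bounded by $C$ and $C$-Lipschitz.

Split $\delta$ as in (B.8), and treat the two parts separately.

- By antisymmetry, in the part containing $\delta'$ we may replace $F_l(z^a\xi)$ by $\frac12[F_l(z^a\xi)-F_l(z^m\xi)]=O(\gamma^L)$. That part is at most $C\ell\gamma^L\Gamma(1)$, and Lemma B.3(ii) applies.
- In the other part, antisymmetry allows us to add $1$ to $\int F_l(z^a\xi)\,d\xi$. Then Lemma B.3(iii) applies.

The event $\Omega^c$ is negligible as before. Since $\eta\ell^4\le1$,

$$\|\Xi_t\|_2\le C\rho^{T-t}\Big(\eta\ell\gamma^L+\sqrt{\mathcal V/N}\Big).$$

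A refresh occurs only if $T\ge N^\alpha$. In that case (2) gives $\eta\ell\gamma^L\le N^{(\alpha-1)/2}\le\sqrt{\mathcal V/N}$. Summing over $t$,

$$\|\hat D_T(\psi)-D_T(\psi)\|_2\le C\sqrt{\mathcal V/N}.$$

This proves Theorem 2. ∎

**Proof of Corollary 2.** Apply the argument of Section B.5 with $b=0$ and with increments $\sigma_u\mathbf 1\{u>T-\ell\}$. It requires only that the increments be bounded and Lipschitz.

Up to time $T-\ell$, the variables $Y_u$ equal $g_u$ and have bounded oscillation. Afterwards, (B.7) and Lemma B.2 give (B.11) with $\mathcal V=\ell$. The estimator is therefore within $C\sqrt{\ell/N}$, in $L^2$, of the truncated covariance.

Each omitted term satisfies

$$|\operatorname{Cov}(\psi,\sigma_u\mid y_{0:T})|=|\operatorname{Cov}(f_u,\sigma_u\mid y_{0:T})|\le C\rho^{T-u}.$$

These terms sum to at most $C\rho^\ell\le C/N$. ∎
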